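# Dimension and Almost-Everywhere Absolute Continuity of the Stationary Off-Policy Eligibility Trace

Claude

*Autonomous unpublished manuscript*

## Abstract

In a finite Markov decision process with an irreducible behavior chain, the eligibility trace of off-policy LSTD(λ) with discount factor $\alpha<1$ has a unique stationary law. This law is atomic if the target policy excludes some transition of the behavior policy. We analyze the remaining case, in which the two policies allow the same transitions.

We prove that the law is exact dimensional, and we express its dimension through entropy rates and a Lyapunov exponent. The formula holds for every $\lambda\alpha\in(0,1)$ and for arbitrary features in any dimension, without separation or arithmetic conditions. We also show that $\lambda\alpha$ has a critical value. Below it the law is singular. Above it the law has a density, except for a set of parameters of Hausdorff dimension zero.

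The same argument applies to Sinai's series $1+M_0+M_0M_1+\cdots$, with independent and equally likely $M_n=1\pm\theta$, which is an undiscounted two-action trace. Its law is absolutely continuous for all $\theta\in(0,\sqrt3/2)$ outside a set of dimension zero.

## 1. Overview

Off-policy temporal difference methods evaluate a target policy, with transition matrix $Q$, from a trajectory $\{i_t\}$ of a behavior policy, with transition matrix $P$. The past enters their updates through the eligibility trace

$$Z_t=\beta\,\frac{q_{i_{t-1}i_t}}{p_{i_{t-1}i_t}}\,Z_{t-1}+\phi(i_t),\qquad \beta=\lambda\alpha, \tag{1}$$

where $\phi(i)\in\mathbb R^d$ is a feature vector. Yu (2010) proved that the chain $\{(i_t,Z_t)\}$ has a unique invariant probability measure $\pi$, although the trace is often unbounded, and deduced the almost sure convergence of LSTD(λ). Ergodicity of this kind underlies later analyses of off-policy methods with traces (Yu, 2017; Liu et al., 2025).

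These results do not say what kind of measure $\pi$ is. Does the trace spread over feature space with a density, or does it live on a thin set? How much information does it carry at a given precision? How do the answers depend on $\lambda$ and on the mismatch between the policies?

We address these questions for finite state spaces, irreducible $P$, and $Q$ with the same support as $P$. Let $\chi=\log(1/\beta)+D$, where $D$ is the relative entropy rate of $P$ with respect to $Q$, and suppose $\chi>0$. This is automatic when $\beta<1$. Let $h_k$ be the infimum of the entropy rate of the trace after a $k$-dimensional subspace is factored out. Our results are the following.

1. The stationary trace has exact dimension $\min_{0\le k\le d}\{k+h_k/\chi\}$ (Theorem 1).
2. Along an analytic family of pairs $(\beta,Q)$ on which $\chi$ is positive and nonconstant, $\chi$ has a critical value. The law is singular above it. Below it the law is absolutely continuous, outside a parameter set of dimension zero (Theorem 2).

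Small instances of these questions are classical. With $P=Q$ and independent, equally likely features $\pm1$, the trace law is a Bernoulli convolution. With two equally likely actions, target probabilities $(1\pm\theta)/2$, $\phi\equiv1$ and $\beta=1$, the stationary trace is

$$1+M_0+M_0M_1+\cdots,\qquad M_n=1\pm\theta . \tag{2}$$

Sinai asked when (2) has a density. It is singular for $\theta>\sqrt3/2$. Peres et al. (2006) proved absolute continuity for a randomly perturbed version, and Hochman (2014) found the dimension of (2) outside an exceptional set. To our knowledge, absolute continuity of (2) for almost every $\theta<\sqrt3/2$ had remained open. It is Corollary 2 below.

Let us describe the closest earlier work on dimension. Hochman (2014) treated self-similar measures on the line under exponential separation, and Varjú (2019a) treated Bernoulli convolutions with transcendental parameter. The results of Hochman (2015) in $\mathbb R^d$, and of Kittle & Kogler (2025) for maps that contract only on average, give the dimension under separation and irreducibility hypotheses. Irreducibility always fails for (1) when $d\ge2$, because scalar multipliers preserve every subspace.

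A recent preprint (OpenAI, 2026) states the entropy-rate formula, without separation, for all finite self-similar measures on the line. For positive multipliers, Theorem 1 extends this formula to every dimension, to Markov driving sequences, and to maps that may expand. All three extensions are needed for traces. We know that preprint only through its statement and do not use it. We claim no priority for the case it covers, where the arguments may overlap.

On absolute continuity, Solomyak (1995) and Shmerkin (2014) treated typical Bernoulli convolutions. Saglietti et al. (2018) and Solomyak & Śpiewak (2023) treated typical uniformly contracting systems on the real line and in the complex plane. Kittle & Kogler (2024) obtained explicit examples that contract on average, under a sufficient condition that does not reach the critical value.

Several of our tools are borrowed. Conditioning on block types follows Galicer et al. (2016) and Saglietti et al. (2018). Averaged entropy and decomposition into two-point laws follow Varjú (2019b). Accumulating randomness from disjoint parts of a series appears in Breuillard & Varjú (2019) and in the work of Kittle and Kogler. Saturated directions come from Hochman (2015). Combining full dimension with Fourier decay is the method of Shmerkin (2014).

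Section 2 gives definitions, Section 3 states the results, and Section 4 contains the proofs.

## 2. Notation and Specifications

Let $\mathcal I$ be a finite set, let $P,Q$ be transition matrices on it, and let $\phi:\mathcal I\to\mathbb R^d$ be arbitrary, with $d\ge1$. We allow $\beta\in(0,1]$. We write $|\cdot|$ for the maximum norm, $B(y,\rho)$ for a closed ball, and $H$ for Shannon entropy. Logarithms are natural.

**Assumption 1.** *$P$ is irreducible with stationary distribution $\xi$; $q_{ij}>0$ if and only if $p_{ij}>0$; and*

$$\chi:=\log(1/\beta)+D>0,\qquad D:=\sum_{i,j}\xi_ip_{ij}\log\frac{p_{ij}}{q_{ij}} .$$

The last condition holds unless both $\beta=1$ and $P=Q$.

Put $a_{ij}=\beta q_{ij}/p_{ij}$. Let $\{i_t\}_{t\in\mathbb Z}$ be the stationary behavior chain, and let $j_m=i_{-m}$ be its time reversal. Define $A_0=1$, $A_{m+1}=A_ma_{j_{m+1}j_m}$, and

$$Z^{(n)}=\sum_{m=0}^{n-1}A_m\phi(j_m),\qquad Z=\lim_{n\to\infty}Z^{(n)} . \tag{3}$$

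The limit exists because $m^{-1}\log A_m\to-\chi$ almost surely. For the same reason (1) forgets its initial trace. Thus the invariant measure $\pi$ is the law of $(j_0,Z)$ [cf. (Yu, 2017), Lemma 2.1]. We denote the law of $Z$ by $\nu$. Our conclusions about $\nu$ pass to each component $\pi(\{i\}\times\cdot)\le\nu$.

Yu (2010) also permits $q_{ij}=0<p_{ij}$, and $\beta=0$. In those cases the series (3) terminates almost surely, so $\nu$ is purely atomic.

The *type* $\tau_n$ of the path $(j_0,\dots,j_n)$ consists of its two endpoints and its transition counts. It determines $A_n$, and $H(\tau_n)=O(\log n)$. For a linear subspace $V\subset\mathbb R^d$, the sequence

$$u_n(V)=H\big(Z^{(n)}\bmod V,\ \tau_n\big)$$

is subadditive, as one sees by splitting a path in two. We can therefore define

$$h(V)=\lim_n\frac{H(Z^{(n)}\bmod V)}n=\inf_n\frac{u_n(V)}n,\qquad h_k=\inf_{\dim V=k}h(V). \tag{4}$$

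We have $h_d=0$, and $h_0$ is at most the entropy rate $H(P)$ of the behavior chain.

## 3. Main Results

### 3.1. Dimension of the Stationary Trace

**Theorem 1.** *Under Assumption 1, for $\nu$-almost every $z$,*

$$\lim_{\rho\to0}\frac{\log\nu(B(z,\rho))}{\log\rho}=\Delta:=\min_{0\le k\le d}\Big\{k+\frac{h_k}{\chi}\Big\}.$$

Thus $\rho^{-\Delta+o(1)}$ cells of side $\rho$ are needed to contain the stationary trace with any fixed probability in $(0,1)$.

The theorem shows a difference between on-policy and off-policy learning. When $P=Q$, the exponent $\chi$ tends to zero as $\beta\to1$. When $P\ne Q$, it stays at least $D>0$. Then $\Delta\le H(P)/D$, however many features are used and however close $\lambda\alpha$ is to 1.

The intermediate values of $k$ are needed. For example, take an on-policy trace with two independent coordinates, whose entropy rates satisfy $h'>\chi>h''$. Its dimension is $1+h''/\chi$, which is less than $\min\{2,h_0/\chi\}$.

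The proof turns on an elementary fact, Lemma 1: a sum of $m$ independent digits cannot spread its entropy thinly over many more than $m$ scales. This fact replaces a separation hypothesis. If the dimension is too small to account for the entropy, then infinitely many disjoint parts of the past contribute randomness at a common scale. They smooth the law along one direction. We factor out that direction and induct on $d$.

### 3.2. The Threshold for Absolute Continuity

**Theorem 2.** *Fix $P$ and $\phi$. Let $\theta\mapsto(\beta(\theta),Q(\theta))$ be real analytic on an open interval $\Theta$. Suppose that Assumption 1 holds throughout $\Theta$ and that $\chi(\theta)$ is not constant.*

*There are constants $h_k^*$ such that $h_k(\theta)\le h_k^*$ for all $\theta$, with equality outside a countable set. With*

$$\chi^*=\min_{0\le k<d}\frac{h_k^*}{d-k},$$

*the following hold.*

*(i) If $\chi(\theta)>\chi^*$, then $\nu_\theta$ is singular with respect to Lebesgue measure.*

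*(ii) There is a set $\mathcal E\subset\Theta$ of Hausdorff dimension zero such that $\nu_\theta$ is absolutely continuous whenever $\chi(\theta)<\chi^*$ and $\theta\notin\mathcal E$.*

The proofs do not use that the multipliers are likelihood ratios. Both theorems hold for arbitrary positive $a_{ij}$, analytic in $\theta$ for Theorem 2, provided $\chi=-\sum\xi_ip_{ij}\log a_{ij}$ satisfies the stated conditions.

**Corollary 1.** *Fix an irreducible $P$, a matrix $Q$ with the same support, and any features. There is $\beta_c>0$, possibly at least 1, with two properties. The law $\nu$ is singular for every $\beta\in(0,1)$ below $\beta_c$. It is absolutely continuous for every $\beta\in(0,1)$ above $\beta_c$, outside a set of dimension zero.*

*If $d=1$ and $\phi\equiv1$, then $\beta_c=\exp(D-h_{\rm ratio})$, where $h_{\rm ratio}$ is the entropy rate of the sequence of importance ratios.*

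**Corollary 2.** *The law of Sinai's series (2) is absolutely continuous for every $\theta\in(0,\sqrt3/2)$ outside a set of Hausdorff dimension zero.*

The exceptional set in Theorem 2 cannot be removed. For Bernoulli convolutions $\beta_c=1/2$, yet the law is singular at $\beta=(\sqrt5-1)/2$ (Erdős, 1939). Our argument does not certify absolute continuity at any specified parameter. Also, the constants $h_k^*$ are in general given by an infimum rather than a closed formula.

## 4. Details of Analysis

The letters $c,C$ denote positive constants whose values may change.

### 4.1. Entropy and Two-Point Laws

For a bounded random vector $U$, or for its law, define

$$H(U;\rho)=\int_{[0,1]^d}H(\lfloor U/\rho+y\rfloor)\,dy,\qquad H(U;\rho\,|\,K\rho)=H(U;\rho)-H(U;K\rho).$$

We use three elementary properties.

- **(E1)** $H(U;\rho)$ is concave in the law of $U$. It is unchanged by translating $U$, or by scaling $U$ and $\rho$ together.
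- **(E2)** For an integer $K\ge1$, $H(U;\rho\,|\,K\rho)$ is the conditional entropy of the small cell given the large cell, averaged over a random shift of two nested grids. Hence it lies in $[0,d\log K]$ and is concave in the law of $U$. It does not decrease when an independent vector is added to $U$.
- **(E3)** If $|U-U'|\le b\rho$, then $|H(U;\rho)-H(U';\rho)|\le d\log(2b+3)$. Also, $|H(U;\rho)-H(U;\rho')|\le d|\log(\rho/\rho')|+C$.

For $B\subset\mathbb R^d\setminus\{0\}$, a *$B$-pair* is the uniform law on two points $x,y$ with $x-y\in B$. For a finitely supported law $\kappa$, let $\mathsf p(\kappa,B)$ be the largest total mass of a nonnegative combination of $B$-pairs that is dominated by $\kappa$. This quantity is monotone and subadditive in $B$. For $s\in\mathbb Z$, put

$$\mathcal A_s=\{u:2^{-s}\le|u|<2^{1-s}\},\qquad \mathsf p_s=\mathsf p(\kappa,\mathcal A_s).$$

**Lemma 1.** *Let $\kappa$ be the law of a sum of $m$ independent random vectors, each taking at most $b$ values. The following hold with $C$ depending only on $b$ and $d$.*

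*(i) For every integer $K\ge1$, $\ \#\{s:\mathsf p_s\ge1/K\}\le Cm\log(K+1)$.*

*(ii) For every $\eta>0$ there is $\epsilon=\epsilon(\eta,b,d)>0$ such that, for all integers $s_0$,*

$$H(\kappa)-H(\kappa;2^{-s_0})\le\eta m+C\,\#\{s>s_0:\mathsf p_s\ge\epsilon\}.$$

*Proof.* (i) A sum of $K$ independent samples from $\kappa$ is determined by how often each of the $m$ summands takes each of its values. Hence

$$H(\kappa^{*K})\le mb\log(K+1).$$

Fix an integer $l$ with $d\,2^{1-l}\le1/2$. The two points of an $\mathcal A_s$-pair are always separated by a grid of side $2^{-s}$. A random grid of side $2^{l-s}$ separates them with probability at most $1/2$. So the pair has $H(\cdot\,;2^{-s}|\,2^{l-s})\ge\frac12\log2$.

If $\mathsf p_s\ge1/K$, then $\kappa^{*K}$ dominates a combination of $\mathcal A_s$-pairs of mass at least $1-(1-1/K)^K\ge1/2$. By (E2),

$$H(\kappa^{*K};2^{-s}|\,2^{l-s})\ge\tfrac14\log2 .$$

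The left side is nonnegative for every $s$, and its sum over $s$ telescopes to at most $lH(\kappa^{*K})$. This proves (i).

(ii) Take a combination attaining $\mathsf p_s$, and let $S_s$ be the set of atoms of $\kappa$ whose mass it exhausts. Then $\kappa(S_s)\le\mathsf p_s$. By maximality, if two atoms have difference in $\mathcal A_s$, at least one of them lies in $S_s$.

Fix $s$, and take randomly shifted nested grids of sides $2^{-s}$ and $2^{1-s}$. Call an atom *bad* if, for some $s'\ge s$, it belongs to $S_{s'}$ and lies within $2^{1-s'}$ of the boundary of its small cell. The mass $w$ of the bad atoms satisfies

$$Ew\le4d\sum_{s'\ge s}2^{s-s'}\mathsf p_{s'} .$$

Two atoms in the same large cell but in different small cells have difference in some $\mathcal A_{s'}$ with $s'\ge s$. One of them is therefore bad. So on the remaining atoms the large cell determines the small cell. The conditional entropy is then at most $H(w,1-w)+wd\log2\le C\sqrt w$. Jensen's inequality gives

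$$H(\kappa;2^{-s}|\,2^{1-s})\le C\sum_{s'\ge s}2^{(s-s')/2}\sqrt{\mathsf p_{s'}} .$$

Summing over $s>s_0$, we obtain

$$H(\kappa)-H(\kappa;2^{-s_0})\le C\sum_{s>s_0}\sqrt{\mathsf p_s}.$$

By (i), the terms with $\mathsf p_s<2^{-k_0}$ contribute at most $Cm\sum_{k\ge k_0}(k+2)2^{-k/2}$. This is below $\eta m$ for large $k_0$. Take $\epsilon=2^{-k_0}$. □

### 4.2. Dimension of Random Convolutions

A *model* in $\mathbb R^d$ consists of:

- a stationary irreducible Markov chain $\omega=(\omega_n)_{n\in\mathbb Z}$ on a finite alphabet;
- a multiplier $r(w)>0$ for each symbol $w$, with $\bar\chi:=-E\log r(\omega_0)>0$;
- a finitely supported law $\mu_w$ on $\mathbb R^d$ for each symbol $w$.

Given $\omega$, let the *digits* $X_n\sim\mu_{\omega_n}$ be independent, and let $M$ bound their norms. Define $R_0=1$ and $R_{n+1}=R_nr(\omega_n)$ for $n\in\mathbb Z$. Put

$$Y^J=\sum_{n\in J}R_nX_n,\qquad Y=Y^{[0,\infty)},\qquad T_n=\sum_{l\ge n}R_l .$$

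A subscript $\omega$ denotes conditioning on $\omega$. We write $\kappa_\omega^J$ for the conditional law of $Y^J$, and $\sigma$ for the shift. Note that $\kappa^{J+k}_\omega$ is the dilation of $\kappa^J_{\sigma^k\omega}$ by $R_k$. Define

$$g(V)=\lim_m\frac1mE\,H_\omega(Y^{[0,m)}\bmod V),\qquad f(\rho)=E\,H_\omega(Y;\rho),\qquad \delta=\limsup_{\rho\to0}\frac{f(\rho)}{\log(1/\rho)} .$$

The first limit exists by subadditivity.

We have $n^{-1}\log R_n\to-\bar\chi$ almost surely and in mean. For small $\epsilon>0$, the transition matrix of $\omega$ weighted by $r^\epsilon$ has Perron eigenvalue $1-\epsilon\bar\chi+o(\epsilon)<1$. Hence $ET_0^\epsilon<\infty$, so $E\log T_0<\infty$ and $f$ is finite.

Suppose the scales $\rho_m(\omega)$ satisfy $E|\log\rho_m+\bar\chi m|=o(m)$. Since $|Y-Y^{[0,m)}|\le MT_m$, property (E3) gives

$$E\,H_\omega(Y^{[0,m)};\rho_m)=E\,H_\omega(Y;\rho_m)+o(m)=f(e^{-\bar\chi m})+o(m). \tag{5}$$

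Call a finite measure *$s$-diffuse* if it is a countable sum of measures $\kappa$, each satisfying $\sup_{y,\rho}\kappa(B(y,\rho))/\rho^s<\infty$. Such a measure vanishes on sets of Hausdorff dimension less than $s$.

**Lemma 2.** *For almost every $\omega$, the conditional law of $Y$ is $s$-diffuse for every $0<s<\delta$. Moreover, the upper limit defining $\delta$ is a limit.*

*Proof.* Let $m$ be coprime to the period of the finite chain $(\omega_n,X_n)$. Put $U_k=Y^{[km,(k+1)m)}$, let $\kappa_k$ be its conditional law, and set

$$\varrho_k=(M+1)T_{(k+1)m},\qquad I_k=-\log\kappa_k\big(B(U_k,2\varrho_k)\big).$$

The sequence $I_k$ is bounded, stationary and ergodic.

For every ball $B$ of radius $\varrho_k$, we have $E_\omega[e^{I_k}\mathbf 1\{U_k\in B\}]\le1$. If $|Y-y|\le T_{nm}$, then $|U_0+\dots+U_k-y|\le\varrho_k$ for all $k<n$. Integrating out $U_{n-1},\dots,U_0$ in turn gives

$$E_\omega\big[e^{I_0+\dots+I_{n-1}}\mathbf 1\{|Y-y|\le T_{nm}\}\big]\le1\qquad\text{for all }y,n. \tag{6}$$

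For any grid of side $\varrho_0$, the conditional mean of $\kappa_0(B(U_0,2\varrho_0))/\kappa_0(\text{cell of }U_0)$ is at most $7^d$. By Jensen's inequality and (5),

$$EI_0\ge E\,H_\omega(U_0;\varrho_0)-C=f(e^{-\bar\chi m})+o(m).$$

Given $s<\delta$, we can thus choose $m$ and $b$ with $s\bar\chi m<b<EI_0$.

By the ergodic theorem, the events

$$\Omega_L=\{I_0+\dots+I_{n-1}\ge nb-L\text{ for all }n\}$$

increase to an event of probability one. By (6), $\mathbf P_\omega(\Omega_L,\ |Y-y|\le T_{nm})\le e^{L-nb}$. Since $n^{-1}\log T_{nm}\to-\bar\chi m$, it follows that

$$\mathbf P_\omega\big(\Omega_L,\ Y\in B(y,\rho)\big)\le C(\omega,L)\rho^s .$$

This proves the first claim. By (E1), it implies $\liminf_{\rho\to0}H_\omega(Y;\rho)/\log(1/\rho)\ge\delta$ almost surely. Fatou's lemma gives the second claim. □

Call a set $B$ *heavy for $\omega$* if there are disjoint finite intervals $J_1,J_2,\dots$ of negative integers with

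$$\sum_l\mathsf p(\kappa_\omega^{J_l},B)=\infty .$$

This is a measurable condition, since it says that finite disjoint families with sum at least 1 exist arbitrarily far in the past. If a finite union of sets is heavy, so is one of the sets. Also, $B$ is heavy for $\sigma^k\omega$ if and only if $R_kB$ is heavy for $\omega$.

Put $r_*=\min_wr(w)<1$ and $\mathcal A=\{u:r_*/2\le|u|\le1\}$.

**Lemma 3.** *If $g(\{0\})>\delta\bar\chi$, then $\mathcal A$ is heavy with positive probability.*

*Proof.* Fix $n_0\ge1$, and let $m$ be large depending on $n_0$. The constants $c,C,\epsilon$ below depend on neither $n_0$ nor $m$.

*Step 1: the expected number of useful intervals.* Let $\kappa=\kappa_\omega^{[0,m)}$, and let $s_0$ be the least integer with $2^{-s_0}\le R_{m+n_0}$. By (5),

$$E\big[H(\kappa)-H(\kappa;2^{-s_0})\big]=\big(g(\{0\})-\delta\bar\chi\big)m+o(m).$$

Lemma 1(ii) therefore gives $\epsilon>0$ such that $E\,\#\{s>s_0:\mathsf p_s\ge\epsilon\}\ge cm$.

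For $s>s_0$, let $n$ be the last index with $R_n\ge2^{1-s}$. Then $n\ge m+n_0$ and $\mathcal A_s\subset R_n\mathcal A$. Each $n$ arises from at most $C$ values of $s$. Define

$$G_n=\big\{\mathsf p(\kappa_\omega^{[-n,m-n)},\mathcal A)\ge\epsilon\big\},\qquad W=\sum_{n\ge m+n_0}\mathbf 1_{G_n}.$$

By stationarity, $\mathbf P(G_n)=\mathbf P(\mathsf p(\kappa,R_n\mathcal A)\ge\epsilon)$. Hence

$$EW\ge cm. \tag{7}$$

*Step 2: the probability that one exists.* Let $\mathcal F_n$ be the σ-field generated by $\omega_{-1},\dots,\omega_{-n}$. Then $G_n\in\mathcal F_n$.

The law $\kappa_\omega^{[-n,m-n)}$ is the dilation by $R_{m-n}$ of a law that depends only on the word $\mathbf w=(\omega_{-n},\dots,\omega_{m-n-1})$. So $G_n=\{\log R_{m-n}\in\Gamma(\mathbf w)\}$ for some set $\Gamma(\mathbf w)\subset\mathbb R$. A dilate of $\mathcal A$ meets at most $C$ of the annuli $\mathcal A_s$. By Lemma 1(i), each $\Gamma(\mathbf w)$ is therefore covered by $Cm$ unit intervals.

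The walk $l\mapsto\log R_{-l}$ is driven by a finite irreducible chain and has positive drift. Hence there is $l_0$ such that, from any state, with probability at least $1/2$ the walk exceeds its starting point by more than 1 at all times from $l_0$ on. Its expected number of visits to any unit interval is thus at most $2l_0$.

By the Markov property, the conditional probability of any next word $\mathbf w$ of the reversed chain is at most $C$ times its stationary probability $\mathbf P(\mathbf w)$. Conditioning $G_{n'}$ on $\mathcal F_{n'-m}$, we get

$$E\Big[\sum_{n'\ge n+m}\mathbf 1_{G_{n'}}\,\Big|\,\mathcal F_n\Big]\le C\sum_{\mathbf w}\mathbf P(\mathbf w)\,E\big[\#\{l\ge n:\log R_{-l}\in\Gamma(\mathbf w)\}\,\big|\,\mathcal F_n\big]\le Cm .$$

Decomposing according to the first $G_n$ that occurs gives $EW\le(m+Cm)\,\mathbf P(W\ge1)$. With (7), this yields $\mathbf P(W\ge1)\ge c$.

So for every $n_0$, with probability at least $c$, some finite interval $J$ to the left of $-n_0$ has $\mathsf p(\kappa_\omega^J,\mathcal A)\ge\epsilon$. These events decrease in $n_0$. On their intersection $\mathcal A$ is heavy. □

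**Lemma 4.** *Suppose $\mathcal A$ is heavy with positive probability. Then there is a linear surjection $\Pi:\mathbb R^d\to\mathbb R^{d-1}$ such that $\delta\ge1+\delta'$, where $\delta'$ belongs to the model with digits $\Pi X_n$.*

*Proof.* For $|v|=1$, put $B_{v,K}=\{u\in\mathcal A:|u/|u|-v|<1/K\}$. There is a $v$ such that, for every $K$, the set $B_{v,K}$ is heavy with positive probability. Otherwise, by compactness, finitely many sets that are almost surely not heavy would cover $\mathcal A$. Let $\Pi$ have kernel $\mathbb Rv$.

Fix an integer $K\ge2$. The constants $C$ below do not depend on $K$. Define

$$F_n(\omega)=H_\omega\big(Y^{[-n,\infty)};K^{-1}|\,1\big).$$

By (E2), $F_n$ increases to a limit $F_\infty\le d\log K$. We first bound $F_\infty$ from below.

By ergodicity, almost surely $B_{v,K}$ is heavy for $\sigma^k\omega$ for infinitely many $k\ge0$. Choose such a $k$ with $R_k\le1/K$. Then $B=R_kB_{v,K}$ is heavy for $\omega$.

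Let $S$ be binomial with parameters $(L,1/2)$. Partition $\mathbb Z$ into intervals of length $b$, and replace the mass function of $S$ by its minimum on each interval. This loses mass at most $2b\max_x\mathbf P(S=x)$. Choose $L$ so large that the loss is at most $1/K$ for every $b\le1/\inf_{u\in B}|u|$.

Next choose a heavy set $B'\subset B$ of diameter at most $1/(KL)$, and a point $u\in B'$. Let $U$ be uniform on $\{0,u,\dots,(b-1)u\}$, where $b=\lfloor1/|u|\rfloor$. Given $\omega$, take $S$ and $U$ independent of $Y$.

Let $J_1,J_2,\dots$ be intervals showing that $B'$ is heavy. We can sample the $Y^{J_l}$ independently as follows. With probability $\mathsf p(\kappa_\omega^{J_l},B')$, choose a $B'$-pair and toss a fair coin between its two points. Otherwise, sample from the remaining part of the law.

These probabilities have infinite sum. So for large $n$, with probability at least $1-1/K$, at least $L$ of the intervals inside $[-n,0)$ use a coin. On this event, condition on all the randomness at negative positions except $L$ of the coins. Then $Y^{[-n,0)}$ lies within $1/K$ of a translate of $Su$.

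We now apply (E2) and (E3), and then the decomposition of the law of $S$. Discarding mass $1/K$ costs at most $dK^{-1}\log K\le C$. We obtain

$$F_\infty\ge H_\omega(Y+Su;K^{-1}|\,1)-C\ge H_\omega(Y+U;K^{-1}|\,1)-C .$$

The vector $U$ lies within $1/K$ of the line $\mathbb Rv$. So the cell of side $1/K$ containing $Y+U$ determines the corresponding cell of $\Pi Y$ up to $C$ choices. Given $Y$, each such cell contains $Y+U$ with probability at most $4/K$. The chain rule gives

$$H_\omega(Y+U;K^{-1})\ge H_\omega(\Pi Y;K^{-1})+\log K-C .$$

Also $H_\omega(Y+U;1)\le H_\omega(Y;1)+C$, since $|U|\le1$. Take expectations, and use monotone convergence and Lemma 2 for the projected model. We find a deterministic $n=n(K)$ with

$$EF_n\ge(1+\delta')\log K-o(\log K)\qquad(K\to\infty). \tag{8}$$

Finally, put $m=\lceil\log K/\bar\chi\rceil$ and $e_k=E\,H_\omega(Y;R_k)$. For $k\ge n$, properties (E1) and (E2) give

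$$H_\omega(Y;R_k/K\,|\,R_k)\ge F_n(\sigma^k\omega).$$

By (E3), replacing $R_k/K$ with $R_{k+m}$ changes the expected entropy by at most $d\,E|\log(KR_m)|+C=o(m)$, uniformly in $k$. Hence, by (8),

$$e_{k+m}-e_k\ge(1+\delta')\bar\chi m-o(m)\qquad\text{for all }k\ge n .$$

By (5) and Lemma 2, $e_k/k\to\delta\bar\chi$. Summing along $k=n,n+m,\dots$ and then letting $K\to\infty$ proves the lemma. □

**Proposition 1.** *Every model satisfies $\delta\ge\inf_V\{\dim V+g(V)/\bar\chi\}$.*

*Proof.* We induct on $d$, the case $d=0$ being trivial. If $g(\{0\})\le\delta\bar\chi$, take $V=\{0\}$. Otherwise Lemmas 3 and 4 give $\delta\ge1+\delta'$. Subspaces of the projected model correspond to subspaces $V\supset\ker\Pi$, with the same value of $g$ and dimension smaller by one. The induction hypothesis completes the proof. □

### 4.3. Proof of Theorem 1

Fix $N\ge2$ coprime to the period of $P$. Let $\omega_n$ be the type of the block $(j_{nN},\dots,j_{(n+1)N})$. For $n\ge0$, set

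$$r(\omega_n)=\frac{A_{(n+1)N}}{A_{nN}},\qquad X_n=\sum_{l=nN}^{(n+1)N-1}\frac{A_l}{A_{nN}}\phi(j_l),$$

and use the same functions of the blocks for $n<0$.

Types include endpoints, and the $N$-step chain is irreducible. So $\omega$ is an irreducible Markov chain. Given $\omega$, the blocks are independent, each with a law determined by its own type. We therefore have a model with $\bar\chi=N\chi$ and $Y=Z$. Conditioning on $m$ types lowers entropy by at most $mH(\tau_N)$, so

$$g(V)\ge Nh(V)-C\log N\qquad\text{for all }V. \tag{9}$$

We use two standard facts about a finite Borel measure on $\mathbb R^d$ [see (Falconer, 1997), Chap. 10].

- If it vanishes on all sets of Hausdorff dimension below $s$, its lower local dimension is at least $s$ almost everywhere.
- If it is carried by countably many sets of upper box dimension at most $s$, its upper local dimension is at most $s$ almost everywhere.

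*Lower bound.* Proposition 1 and (9) give $\delta\ge\Delta-C(\log N)/N$. The measure $\nu$ is the average of the conditional laws of $Y$. By Lemma 2, it vanishes on all Borel sets of dimension below $\delta$. Now let $N\to\infty$.

*Upper bound.* Fix $V$ and a small $\epsilon>0$. The process $W_n=(X_n\bmod V,\omega_n)$ is stationary and ergodic, and $H(W_0)=u_N(V)$. Call a word $(w_0,\dots,w_{n-1})$ *typical* if

$$\prod_k\mathbf P(W_0=w_k)\ge e^{-n(u_N(V)+\epsilon)} .$$

There are at most $e^{n(u_N(V)+\epsilon)}$ typical words, and each determines $Z^{(nN)}\bmod V$.

Almost surely, for all large $n$, the word $(W_0,\dots,W_{n-1})$ is typical and $|Z-Z^{(nN)}|\le e^{-n(N\chi-\epsilon)}$. So $Z$ eventually lies within this distance of a deterministic family of at most $e^{n(u_N(V)+\epsilon)}$ translates of $V$. Hence $\nu$ is carried by countably many bounded sets of upper box dimension at most

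$$\dim V+\frac{u_N(V)+\epsilon}{N\chi-\epsilon}.$$

Let $N\to\infty$, and then take a sequence of subspaces approaching the infimum $\Delta$. This completes the proof. □

### 4.4. Proof of Theorem 2

The Fourier decay we need comes from the following version of the Erdős–Kahane argument. Saglietti et al. (2018) give a related version for uniformly contracting models. We write $\|x\|$ for the distance from $x$ to $\mathbb Z$.

**Lemma 5.** *Let $\omega$ be a stationary irreducible finite Markov chain, and let $w$ be one of its symbols. Let the positive multipliers $r_\theta$ be continuously differentiable in $\theta$ on an open set on which $\bar\chi>0$ and $\bar\chi'\ne0$. Then for all $\theta$ outside a set of dimension zero, almost surely*

$$\liminf_{x\to\infty}\frac1{\log x}\sum_{n\ge0:\ \omega_n=w}\|xR_n(\theta)\|^2>0 . \tag{10}$$

*Proof.* Fix $\theta_0$. Over an excursion from $w$ to $w$, the sum of $\partial_\theta\log r_\theta(\omega_n)$ at $\theta_0$ has mean $-\bar\chi'(\theta_0)$ times the mean excursion length. This is nonzero. Hence some excursion of positive probability has a total multiplier $b(\theta)$ with $b'(\theta_0)\ne0$. It suffices to work on a compact interval $\Theta_0$ around $\theta_0$ on which $|b'|\ge c$.

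Let $0\le n_1<n_2<\cdots$ be the starting times of the occurrences of this excursion. The gaps $\ell_k=n_k-n_{k-1}$ are independent and identically distributed, with finite mean. Fix an $\omega$ for which the symbol frequencies, and the averages of $\ell_k\mathbf 1\{\ell_k>L\}$ for all integers $L\ge0$, converge to their means. Then $n^{-1}\log R_n(\theta)\to-\bar\chi(\theta)$ uniformly on $\Theta_0$.

For $x>0$, define

$$y_k=xR_{n_k}(\theta),\qquad v_k=(y_k,\ y_kb(\theta))\in\mathbb R^2 .$$

Both coordinates of $v_k$ are among the numbers $xR_n(\theta)$ in (10). Let $z_k$ be a nearest integer vector to $v_k$, and put $e_k=|v_k-z_k|$.

Use tildes for a second pair $(\tilde x,\tilde\theta)$. Since $|b'|\ge c$,

$$y_k|\theta-\tilde\theta|\le Cy_k|b(\theta)-b(\tilde\theta)|\le C|v_k-\tilde v_k| . \tag{11}$$

The vector $v_{k-1}$ is $y_k$ times a function of $\theta$ whose size and derivative are at most $e^{C\ell_k}$. So (11) gives $|v_{k-1}-\tilde v_{k-1}|\le e^{C_0\ell_k}|v_k-\tilde v_k|$ for some $C_0>0$. In particular, if $z_k=\tilde z_k$, then

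$$|z_{k-1}-\tilde z_{k-1}|\le e^{C_0\ell_k}(e_k+\tilde e_k)+e_{k-1}+\tilde e_{k-1}. \tag{12}$$

Let $m(x,\theta)$ be the first $k$ with $y_k\le1$. Fix $L\ge2$, and put $\epsilon_L=e^{-C_0L}/4$. Let $E_{L,m}$ be the set of $\theta\in\Theta_0$ for which some $x$ satisfies $m(x,\theta)=m$ and

$$\#S\le m/L^2,\qquad\text{where }S=\{k\le m:e_k\ge\epsilon_L\}.$$

We count the possible values of $z_1$ over such pairs $(x,\theta)$. There are at most $C$ choices of $z_m$. Given $S$ and $z_k$, inequality (12) leaves at most $e^{C\ell_k}$ choices of $z_{k-1}$. It leaves only one if $\ell_k\le L$ and $k-1,k\notin S$. The number of values of $z_1$ is therefore at most

$$C\Big[\sum_{l\le m/L^2}\binom ml\Big]\exp\Big(C\sum_{k=2}^m\ell_k\mathbf 1\{\ell_k>L\}+\frac{2Cm}L\Big).$$

For large $m$ this is at most $e^{\eta_Lm}$, where $\eta_L\to0$ as $L\to\infty$.

Since $y_{m-1}>1$, we have $y_1\ge e^{cm}$ for large $m$. By (11), each value of $z_1$ confines $\theta$ to an interval of length $Ce^{-cm}$. Hence $\limsup_mE_{L,m}$ has dimension at most $\eta_L/c$, and the intersection of these sets over $L$ has dimension zero.

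Take $\theta$ outside this intersection. For some $L$ and all large $x$, more than $m(x,\theta)/L^2$ indices have $e_k\ge\epsilon_L$. Also $\log x\le C\,m(x,\theta)$. Each term of the sum in (10) belongs to at most two indices $k$. So (10) holds.

We have shown that, for almost every $\omega$, (10) fails only on a set of dimension zero. The failure set is jointly Borel in $(\omega,\theta)$, since the sum is continuous in $x$. Suppose the set of $\theta$ at which (10) fails with positive probability had positive dimension. By Frostman's lemma, it would carry a probability measure vanishing on all sets of dimension zero. This contradicts Fubini's theorem. □

We now prove the theorem.

*The constants $h_k^*$.* Call a partition of the paths of length $n$ *$k$-admissible* if the differences between values of $Z^{(n)}$ on paths in a common class together span a space of dimension at most $k$. Then $\min_{\dim V=k}u_n(V)$ is the least joint entropy of $\tau_n$ and a $k$-admissible partition.

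These entropies do not depend on $\theta$, because $P$ is fixed. A finite family of analytic vector functions has its maximal rank outside a countable set, and smaller rank on that set. So the minimum is constant outside a countable set of $\theta$, and no larger on it. Dividing by $n$ and taking the infimum over $n$, as in (4), gives $h_k^*$.

*Part (i).* If $\chi(\theta)>\chi^*$, then $h_k(\theta)<(d-k)\chi(\theta)$ for some $k<d$. Theorem 1 gives $\Delta<d$, so $\nu_\theta$ is singular.

*Part (ii).* For each $N$, take the model of Section 4.3. Mark each block independently with probability $1/N$, and include the mark in $\omega_n$. The law of $\omega$ does not depend on $\theta$. Let $\mathcal E$ be the union of:

- the zeros of $\chi'$;
- the parameters at which some $h_k(\theta)\ne h_k^*$;
- the exceptional sets of Lemma 5, over all $N$ and all symbols.

This is a countable union of sets of dimension zero.

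Fix $\theta\notin\mathcal E$ with $\chi(\theta)<\chi^*$. Write $Z=Y'+Y''$, where $Y'$ sums the unmarked blocks and $Y''$ the marked blocks. Given $\omega$, these vectors are independent.

The vector $Y'$ comes from a model whose digits vanish at marked symbols. The marked digits have entropy at most $\log\#\mathcal I$ per block on average. By (9), the entropy rates of this model satisfy $g'(V)\ge Nh(V)-C\log N$. Since $h(V)\ge(d-\dim V)\chi^*$, we can choose $N$ so that

$$g'(V)\ge(d-\dim V)N\chi\qquad\text{for every }V. \tag{13}$$

By Proposition 1 and Lemma 2, the conditional law of $Y'$ is almost surely $s$-diffuse for every $0<s<d$.

Let $V_0$ be the span of all differences between two digits of the same type. Then $g'(V_0)=0$, so $V_0=\mathbb R^d$ by (13). Thus for every frequency $\zeta\in\mathbb R^d$, some marked symbol $w$ has two digits whose difference $v$ satisfies $|\langle\zeta,v\rangle|\ge c|\zeta|$.

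At each position with $\omega_n=w$, the corresponding factor of $E_\omega e^{2\pi\mathrm i\langle\zeta,Y''\rangle}$ has modulus at most $\exp(-c\|R_n\langle\zeta,v\rangle\|^2)$. There are finitely many pairs $(w,v)$. So by (10), almost surely there is $\gamma\in(0,d/2)$ such that

$$\big|E_\omega e^{2\pi\mathrm i\langle\zeta,Y''\rangle}\big|\le C(\omega)\,|\zeta|^{-\gamma}\qquad\text{for all }\zeta\ne0. \tag{14}$$

Choose $s\in(d-2\gamma,d)$. Write the conditional law of $Y'$ as a countable sum of measures $\kappa$ with $\kappa(B(y,\rho))\le C_\kappa\rho^s$. Each $\kappa$ has finite $(d-2\gamma)$-energy, which is equivalent to

$$\int|\hat\kappa(\zeta)|^2|\zeta|^{-2\gamma}\,d\zeta<\infty$$

[see (Mattila, 1995), Lemma 12.12]. By (14) and Plancherel's theorem, the convolution of $\kappa$ with the conditional law of $Y''$ has a square-integrable density.

Summing over $\kappa$ shows that the conditional law of $Z$ is absolutely continuous for almost every $\omega$. Its average $\nu_\theta$ is therefore absolutely continuous. □

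### 4.5. Proofs of the Corollaries

For Corollary 1, apply Theorem 2 with $\theta=\beta\in(0,1)$, and put $\beta_c=e^{D-\chi^*}$. If $\phi\equiv1$, then $Z^{(n)}$ is a polynomial in $\beta$. Its coefficients determine, and are determined by, $n-1$ consecutive importance ratios. Outside a countable set of $\beta$, distinct polynomials of this form take distinct values. Hence $\chi^*=h_0^*=h_{\rm ratio}$.

For Corollary 2, take $\mathcal I=\{-1,1\}$, $p_{ij}=1/2$, $q_{ij}=(1+j\theta)/2$, $\beta=1$ and $\phi\equiv1$, with $\theta\in(0,1)$. Then $Z$ is the series (2) with $M_n=1+j_n\theta$, and

$$\chi(\theta)=-\tfrac12\log(1-\theta^2).$$

For $n\ge2$, the polynomial $Z^{(n)}-1=M_0(1+M_1+\cdots)$ vanishes at $\theta=1$ exactly when $j_0=-1$. Dividing by $M_0$ and repeating, we see that this polynomial determines $j_0,\dots,j_{n-2}$. So $H(Z^{(n)})=(n-1)\log2$ for transcendental $\theta$, and $\chi^*=\log2$. Finally, $\chi(\theta)<\log2$ if and only if $\theta<\sqrt3/2$. □
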